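# How Far Qualitative Linear Utility Extends to Infinite Spohnian Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang and Shenoy's qualitative linear utility theory covers Spohnian lotteries of finite depth. We ask how far it can be carried to finitely branching lotteries of infinite depth over finitely many prizes. We require that interchangeable stages may be substituted in infinitely many places at once, and that each lottery with finitely many outcomes be interchangeable with some simple lottery. On the lotteries in which the disbelief in reaching a prize is bounded over the nodes, the theory has exactly one such extension. If this disbelief may grow with depth at a prescribed unbounded rate, however slow, there is none. The axioms then force indifference between all simple lotteries that have the same possible prizes.

## 1 Introduction

The aim of this paper is to find out how far the qualitative linear utility theory of Giang and Shenoy [5] extends to lotteries that have no last stage.

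That theory evaluates a lottery by adding Spohn's degrees of disbelief along paths and minimizing over paths. Its representation theorem is proved by induction on depth. It therefore says nothing about a house that is exposed to earthquakes year after year until it is sold or destroyed.

The path calculation cannot simply be reused. Suppose that in each period a prize is paid with disbelief 1, and otherwise we wait. Every path to the prize has degree 1, although no other prize can be won. We shall see that renormalizing the path degrees can even give a utility of the wrong sign.

We therefore prescribe no formula for infinite lotteries. We ask only that they reduce to *some* simple lottery, and that substitutability hold when infinitely many stages are replaced together. Call the least degree of a path from a node to a prize the *stopping degree* of the node. For finitely branching lotteries over finitely many prizes, we prove two results.

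- On lotteries with bounded stopping degrees, every Giang–Shenoy preference has exactly one extension satisfying these requirements, and the extension has a unique qualitative linear utility (Theorem 1). The bound may depend on the lottery, and the tree need not have a finite description.
- If stopping degrees may grow with depth at any given unbounded rate, no extension exists. Even under weaker requirements, the decision maker must ignore all finite degrees of disbelief in simple lotteries (Theorem 2).

The paper is organized as follows. Section 2 recalls the finite theory, and Section 3 states the axioms. Section 4 proves the extension theorem, and Section 5 constructs the example that limits it. Section 6 compares the extension with order-of-magnitude probability. Section 7 discusses related work, and Section 8 concludes.

## 2 Disbelief Functions and Lottery Trees

Let $\mathbb N=\{0,1,\dots\}$. A *disbelief function* on a set $Z$ is a map $\kappa:2^Z\to\mathbb N\cup\{\infty\}$ such that
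$$\kappa(Z)=0,\qquad \kappa(\emptyset)=\infty,\qquad \kappa(A\cup B)=\min\{\kappa(A),\kappa(B)\}.$$
For infinite $Z$ we do not assume that $\kappa$ is determined by singletons; see [9] for this distinction. For an integer $c$, put $c^+=\max(c,0)$ and $c^-=\max(-c,0)$.

A *lottery over $Z$* is a rooted, finitely branching, possibly infinite tree with these properties:

- Each edge has a degree in $\mathbb N$, and each inner node has an outgoing edge of degree 0.
- Each leaf has a label in $Z$, and from each node some leaf can be reached.

We write $[L_1.\delta_1,\dots,L_k.\delta_k]$ for the lottery whose root leads to $L_i$ with degree $\delta_i$. A branch of degree $\infty$ is omitted. A lottery of depth one is *simple*.

The degree of a path is the sum of the degrees of its edges. The *path reduction* of a finite lottery gives to $A\subseteq Z$ the least degree of a path from the root to a leaf labelled in $A$.

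Let $\mathcal O=\{o_1,\dots,o_r\}$, $r\ge2$, be the prizes, with $o_1$ best and $o_r$ worst. Let $\mathbf B_0$ be the set of pairs $(p,q)$ over $\mathbb N\cup\{\infty\}$ with $\min(p,q)=0$, ordered by $q-p$. A *Giang–Shenoy preference* is a preference on finite lotteries over $\mathcal O$ satisfying the six axioms of [5]. By Theorem 1 of [5], it is represented by a unique $\mathbf B_0$-valued function $U$ such that
$$U([L_1.\delta_1,\dots,L_k.\delta_k])=\min_i\{\delta_i+U(L_i)\},\tag{1}$$
with operations taken coordinatewise. This function satisfies $U([o_1.p,o_r.q])=(p,q)$.

The *stopping degree* $t(v)$ of a node is the least degree of a path from $v$ to a leaf. A lottery is *$K$-bounded* if $t(v)\le K$ for all $v$, and *bounded* if it is $K$-bounded for some $K$. Given $\gamma:\mathbb N\to\mathbb N$, a lottery has *growth at most $\gamma$* if, for some $K$,
$$t(v)\le K+\gamma(\operatorname{depth}v)\quad\text{for all }v.$$

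## 3 Axioms for Infinite Lotteries

A *system over $Z$* is a family $(S_x)_{x\in X}$ of lotteries over the disjoint union $X\cup Z$, none of which is a single leaf. We call the $S_x$ *stages*. The *composite* $L_x$ is the tree obtained from $S_x$ by replacing every leaf labelled $y\in X$ with $S_y$, and repeating this indefinitely.

The system is *bounded* if all its composites are $K$-bounded lotteries for one $K$. Cutting a $K$-bounded lottery at any set of nodes leaves it $K$-bounded, so the stages are then $K$-bounded too.

Fix a class of lotteries: either the bounded ones, or those of growth at most $\gamma$. Let $\succeq$ be a relation on the lotteries over $\mathcal O$ in that class. For a map $\varphi$ on labels, $\varphi S$ denotes the relabelled lottery. Two lotteries $S,S'$ over $Z$ in the class are *interchangeable* if $\varphi S\sim\varphi S'$ for every $\varphi:Z\to\mathcal O$.

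**Axiom 1 (Ordering)** *The relation $\succeq$ is complete and transitive.*

**Axiom 2 (Finite reduction)** *Finite lotteries with the same path reduction are indifferent.*

These two requirements are part of the finite theory.

**Axiom 3 (Substitutability of stages)** *Let $(S_x)$ and $(S'_x)$ be systems over $\mathcal O$ with $S_x$ and $S'_x$ interchangeable for every $x$. Then $L_x\sim L'_x$ whenever both composites belong to the class.*

A decision maker who never cares which of two chance devices is used, whatever is at stake, should not care when the devices are used repeatedly.

**Axiom 4 (Reducibility)** *Each lottery in the class over a finite set $Z$ is interchangeable with some simple lottery over $Z$.*

This axiom does not say which simple lottery. Its case $|Z|=1$ is the *sure-prize condition*: a lottery in which only one prize can be won is indifferent to that prize.

The probabilistic counterparts of all four axioms hold for expected utility on lotteries that end with probability one.

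## 4 Bounded Lotteries and Their Utilities

A *reduction rule* assigns to each bounded lottery $L$, over any set $Z$, a disbelief function $\rho_L$ on $Z$, subject to three conditions.

- **R1.** $\rho_{\varphi L}(A)=\rho_L(\varphi^{-1}A)$ for every map $\varphi$ on labels.
- **R2.** If $L$ is finite, then $\rho_L$ is its path reduction.
- **R3.** If two bounded systems have $\rho_{S_x}=\rho_{S'_x}$ for all $x$, then $\rho_{L_x}=\rho_{L'_x}$ for all $x$.

Lemmas 1–4 show that there is at most one reduction rule. Lemmas 5 and 6 construct one. The representation theorem then follows.

### Uniqueness of the reduction rule

Let $\rho$ be a reduction rule. Write $S[M]$ for the lottery $S$ with each leaf labelled $y$ replaced by $M_y$.

**Lemma 1** *If $S$ is bounded and the lotteries $M_y$ have a common bound, then*
$$\rho_{S[M]}(A)=\min_{k\in\mathbb N}\big\{k+\rho_S(\{y:\rho_{M_y}(A)\le k\})\big\}.$$

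**Proof:** Replacing any set of leaves $z$ by $[z.0]$ does not change the reduction of a lottery. To see this, view the lottery as the composite of its depth-one stages and apply R2 and R3. Hence R3 shows that $\rho_{S[M]}$ depends only on $\rho_S$ and the $\rho_{M_y}$, even when some of these lotteries are single leaves.

By R1 we may assume that the $M_y$ are lotteries over $\{g,b\}$ and that $A=\{b\}$. Fix $c\ge1$ and put $k(y)=\min\{c,\rho_{M_y}(b)\}$. For $0\le k\le c$ let $Q_k=[g.0,b.k]$. Let $P_0=b$, $P_c=g$, and $P_k=Q_k$ for $0<k<c$. Each $M_y$ has the same reduction as $[P_{k(y)}.0,Q_{k(y)}.d_y]$ for a suitable $d_y\in\mathbb N\cup\{\infty\}$.

Take new labels $p_k,q_k$, and form $S'$ from $S$ by replacing $y$ with $[p_{k(y)}.0,q_{k(y)}.d_y]$. Identifying $p_k$ with $q_k$ shows that
$$\rho_{S'}(\{p_k,q_k\})=\rho_S(\{y:k(y)=k\}).$$

The lottery $S[M]$ has the same reduction as $S'$ with $P_k,Q_k$ substituted for $p_k,q_k$. Since $S'$ has finitely many labels, we may replace it by a simple lottery with the same reduction. Then R2 gives
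$$\min\{c,\rho_{S[M]}(b)\}=\min\Big\{c,\ \min_{k<c}\big(k+\rho_S(\{y:k(y)=k\})\big)\Big\}.$$
Letting $c\to\infty$ proves the lemma. ∎

Given a system and sets $A\subseteq E\subseteq X$, let $\operatorname{cl}_E(A)$ be the least set $C\subseteq E$ that contains $A$ and every $x\in E$ with $\rho_{S_x}(C)=0$. The next lemma shows that repetition preserves a gap between two degrees.

**Lemma 2** *Let $(S_x)$ be a bounded system over $\{g,b\}$, and let $\alpha,\beta\in\mathbb N$. Suppose that $\rho_{S_x}(b)\ge\beta$ for all $x$, and that $\operatorname{cl}_X(\{x:\rho_{S_x}(g)\le\alpha\})=X$. Then*
$$\rho_{L_x}(b)-\rho_{L_x}(g)\ge\beta-\alpha\quad\text{for all }x.$$

**Proof:** Building the closure by transfinite iteration gives each $x$ an ordinal $h(x)$ such that either $\rho_{S_x}(g)\le\alpha$ or $\rho_{S_x}(\{y:h(y)<h(x)\})=0$.

Define $B_x$ recursively as $S_x$ with each leaf $y\in X$ satisfying $h(y)<h(x)$ replaced by $B_y$. The system $(B_x)$ has the same composites as $(S_x)$. Induction on $h$ and Lemma 1 give
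$$\rho_{B_x}(g)\le\alpha,\qquad \rho_{B_x}(b)\ge\beta.$$

Put $c=\beta-\alpha$ and $Y=[g.c^-,b.c^+]$. Let $B_x^Y$ be $B_x$ with $b$ replaced by $Y$, and let
$$B'_x=[\,B_x^Y.0,\ Y.(\rho_{B_x}(b)-c^+)\,].$$
By Lemma 1, $B'_x$ and $B_x$ give equal degrees to $b$ and to each subset of $X$. They also give equal degrees to $g$, because $\rho_{B_x}(b)-c\ge\alpha\ge\rho_{B_x}(g)$. The system $(B'_x)$ is bounded, so R3 gives $\rho_{L'_x}=\rho_{L_x}$.

In $L'_x$, the label $b$ occurs only inside copies of $Y$. Thus $L'_x$ arises from a bounded lottery over $\{g,y\}$ by substituting $Y$ for $y$. If that lottery gives $y$ degree $q$, Lemma 1 yields
$$\rho_{L'_x}(b)=q+c^+,\qquad \rho_{L'_x}(g)\le q+c^-.$$
This proves the claim for finite $q$. If $q=\infty$, the two degrees are $\infty$ and $0$. ∎

**Lemma 3** *Let two reduction rules $\rho,\rho'$ agree on the stages of a bounded system over $Z$. If $\rho_{S_x}(Z)\le1$ for every $x$, then they agree on its composites.*

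**Proof:** By R1 we may take $Z=\{g,b\}$ and compare only
$$f(x)=\rho_{L_x}(b)\quad\text{and}\quad f'(x)=\rho'_{L_x}(b).$$
Give both functions the value $0$ at $b$ and $\infty$ at $g$. We prove $\min(f,c)=\min(f',c)$ by induction on $c$. The case $c=0$ is trivial.

Assume the statement for $c$. Put $E=\{x\in X:f(x)>c\}$ and $F=(X\setminus E)\cup\{b\}$. By symmetry between the rules, it suffices to show that $f'>c$ on $E$. The induction hypothesis gives $f'\ge f$ on $F$.

For $x\in E$ define
$$e(x)=\min_{k\le c}\big\{k+\rho_{S_x}(\{y:f(y)\le k\})\big\}.$$
Lemma 1 gives $e(x)\ge f(x)\ge c+1$. In particular, $\rho_{S_x}(F)\ge1$. Put
$$T=\operatorname{cl}_E(\{x\in E:e(x)=c+1\}),\qquad N=E\setminus T,\qquad G=\{x\in E:\rho_{S_x}(g)=0\}.$$
All systems used below consist of initial parts of the $L_x$, and so are bounded.

*Step 1: $\operatorname{cl}_E(N\cup G)=E$.* Let $Q=E\setminus\operatorname{cl}_E(N\cup G)$, so that $Q\subseteq T$. For $x\in Q$, the set of all labels outside $Q$ has degree at least 1 under $\rho_{S_x}$.

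Let $Q'=\operatorname{cl}_Q(\{x\in Q:e(x)=c+1\})$. By the last observation, $Q'\cup(E\setminus Q)$ satisfies the closure conditions defining $T$. It therefore contains $T$, and $Q'=Q$.

Form a system indexed by $Q$ by replacing, in $S_x$, each $y\in X\setminus Q$ with $L_y$. Its composites are the $L_x$. Under $\rho$, all its stages give $g$ degree at least 1, and those with $e(x)=c+1$ give $b$ degree at most $c+1$. Lemma 2, with $g$ and $b$ exchanged, gives
$$\rho_{L_x}(g)-\rho_{L_x}(b)\ge-c\quad\text{for }x\in Q.$$
But $f(x)>c$ makes this difference at most $-c-1$. Hence $Q$ is empty.

*Step 2: play until $N$ is reached.* Form a system indexed by $T$, over $N\cup\{g,b\}$, by replacing each $y\in X\setminus E$ in $S_x$ with $L_y$. Call its composites $M_x$. Since $f'\ge f$ on $F$, the stage with index $x$ gives $b$ degree at least $e(x)\ge c+1$ under $\rho'$.

Let $T'=\operatorname{cl}_T(\{x\in T:\rho_{S_x}(N\cup\{g\})=0\})$. The set $N\cup T'$ satisfies the closure conditions defining $\operatorname{cl}_E(N\cup G)$. So $T'=T$ by Step 1. Identify the labels in $N$ with $g$, and apply Lemma 2 to $\rho'$ with $\alpha=0$ and $\beta=c+1$. We obtain
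$$\rho'_{M_x}(b)\ge c+1\quad\text{for }x\in T.$$

*Step 3: play from $N$ to $N$.* For $x\in N$ we have $e(x)\ge c+2$ and $\rho_{S_x}(T)\ge1$. Form a system indexed by $N$ by replacing, in $S_x$, each $y\in T$ with $M_y$ and each $y\in X\setminus E$ with $L_y$. Its composites are again the $L_x$.

By Lemma 1 and Step 2, each of its stages gives $b$ degree at least $c+2$ under $\rho'$. Each gives $\{g,b\}$ degree at most 1, and hence gives $g$ degree at most 1. Lemma 2 yields $f'\ge c+1$ on $N$. Step 2 and Lemma 1 then give the same inequality on $T$. ∎

**Lemma 4** *There is at most one reduction rule.*

**Proof:** Suppose $\rho$ and $\rho'$ agree on the stages of a bounded system $(S_x)$ over $Z$. Suppose also that, for an integer $j$,
$$\rho_{S_x}(X)-\rho_{S_x}(Z)\ge j\quad\text{for all }x.\tag{2}$$
We construct a system with the same properties and with $j+1$ in place of $j$.

Take a disjoint copy $\hat X$ of $X$. Let $\hat S_x$ be $S_x$ with each $y\in X$ replaced by $[y.0,\hat y.1]$. This is a bounded system over $\hat X\cup Z$. By Lemma 1 the rules agree on its stages, and
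$$\rho_{\hat S_x}(\hat X\cup Z)\le1,\qquad \rho_{\hat S_x}(Z)\le j^-,\qquad \rho_{\hat S_x}(\hat X)\ge j^++1.$$

Let $S_x^+$ be the composite $\hat L_x$ with the hats removed from its labels. By Lemma 3 the rules agree on $S_x^+$. By Lemma 2, with $Z$ merged into $g$ and $\hat X$ into $b$, the stages $S_x^+$ satisfy (2) with $j+1$.

The composites of $(S_x^+)$ are those of the system obtained from $(S_x)$ by replacing each $y\in X$ with $[y.0,y.1]$. They have the same bound as the $L_x$. By Lemma 1 and R3, they also have the same reductions as the $L_x$ under each rule.

Now let $L$ be $K$-bounded and not a leaf, and let $X$ be its set of inner nodes. Let $S_x$ be the subtree at $x$, cut at a finite depth large enough to include a leaf of $L$ at degree at most $K$. Label the inner nodes of $L$ at the cut by their own names. The composite at the root is $L$, the rules agree on the stages by R2, and (2) holds with $j=-K$.

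Fix $c\in\mathbb N$ and apply the construction $K+c$ times. The resulting root stage $S$ has $\rho_S=\rho'_S$ and $\rho_S(X)\ge c$. By Lemma 1, for $A\subseteq Z$,
$$\min\{c,\rho_L(A)\}=\min\{c,\rho_S(A)\}=\min\{c,\rho'_L(A)\}.$$
Since $c$ is arbitrary, $\rho_L=\rho'_L$. ∎

### Existence of the reduction rule

We write down a formula that computes orders of magnitude in finite Markov chains, and then transfer its properties to infinite trees.

A *frame* on a set $W$ is a sequence of monotone maps $\Diamond_i:2^W\to2^W$, $i\in\mathbb N$. Let $\Diamond^*A$ be the least set $C$ with $C\supseteq A\cup\Diamond_0C$, and let $\Box^*A=W\setminus\Diamond^*(W\setminus A)$. The *promotion* of the frame is the frame
$$\Diamond'_iA=\Diamond^*\big(\Diamond_iA\ \cup\ \Box^*\Diamond^*\Diamond_{i+1}A\big).\tag{3}$$
Informally, an opportunity that never goes away becomes one degree less surprising. In any frame define, by recursion on $c$,
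$$\Pi_cA=\Diamond^*\Big(A\cup\bigcup_{i=1}^c\Diamond_i\Pi_{c-i}A\Big).$$
Let $H_c^KA$ be the set $\Pi_cA$ computed after $K$ promotions.

A *ranked graph* is a directed multigraph with edge degrees in $\mathbb N$, in which every non-sink has an outgoing edge of degree 0. In its frame, $\Diamond_iA$ is the set of nodes with an edge of degree at most $i$ into $A$. Then $\Pi_cA$ is the set of nodes with a path of degree at most $c$ to $A$. The graph is *$K$-bounded* if every node has a path of degree at most $K$ to a sink. Write $\delta(v,w)$ for the least degree of an edge from $v$ to $w$, or $\infty$ if there is none.

A function of $\varepsilon$ has *order* $c$ if it is $\Theta(\varepsilon^c)$ as $\varepsilon\downarrow0$. The zero function has order $\infty$.

**Lemma 5** *Let $P_\varepsilon$ be Markov chains on a finite $K$-bounded ranked graph, stopped at the sinks, with $P_\varepsilon(v,w)$ of order $\delta(v,w)$. For a set $A$ of sinks, the probability of ending in $A$ from $v$ has an order, and that order is at most $c$ if and only if $v\in H_c^KA$.*

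**Proof:** We use induction on $K$. Let the graph have $n$ nodes.

If $K=0$, the chain stops within $n$ steps from any node with probability bounded away from zero. So the expected number of visits to any node is at most a constant $C$. Erasing loops maps each run ending in $A$ to a simple path. The runs mapped to a given path have total probability between the probability of that path and $C^n$ times it. Hence the required order is the least degree of a path to $A$.

Let $K>0$. Call a node *recurrent* if it lies in a terminal strongly connected component of the graph of degree-0 edges. The set $\Diamond^*\Box^*\Diamond^*B$ consists of the nodes with a degree-0 path to a recurrent node of $B$. So (3) is the frame of the ranked graph given by
$$\delta'(v,w)=\min_u\begin{cases}(\delta(u,w)-1)^+&u\text{ recurrent},\\ \delta(u,w)&\text{otherwise},\end{cases}$$
where $u$ ranges over the nodes reachable from $v$ at degree 0.

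This graph has the same sinks and is $(K-1)$-bounded. Indeed, every node reaches a recurrent node at degree 0. If that node is not a sink, a cheapest path from it to a sink has a first positive edge. This edge starts at a recurrent node, so its degree drops by one.

Choose $J$ uniformly from $\{1,\dots,n,\lceil1/\varepsilon\rceil\}$. Run the chain from $v$ until it has made $J$ steps, has made a step of positive degree, or has reached a sink. Let $P'_\varepsilon(v,w)$ be the probability that it is then at $w$. Repeating this procedure observes the original chain at increasing times. So $P'_\varepsilon$ has the same probabilities of ending in $A$.

Steps are taken only from non-sinks $u$ reachable from $v$ at degree 0. If such a $u$ is not recurrent, the expected number of steps from it is $\Theta(1)$. If it is recurrent, that number is $\Theta(1/\varepsilon)$. This is because a positive step has probability $O(\varepsilon)$, while any $n$ steps begun in the component of $u$ include a step from $u$ with probability bounded away from zero.

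Thus stopping through a positive edge $(u,w)$ has order $\delta(u,w)$ in the first case and $\delta(u,w)-1$ in the second. Stopping at $w$ through a degree-0 edge $(u,w)$ has order 0, since $J$ can equal the length of a suitable path. Hence $P'_\varepsilon(v,w)$ has order $\delta'(v,w)$, and the induction hypothesis applies. ∎

For the transfer we use the finite model theorem of Kozen [7]: *if a formula of the modal $\mu$-calculus holds at a point of some Kripke structure, then it holds at a point of a finite one.* These formulas are built from set variables, Boolean operations, the operators "some successor under a given relation lies in", and least fixed points of expressions positive in the bound variable.

**Lemma 6** *For a $K$-bounded lottery $L$, let $\rho_L(A)$ be the least $c$ such that the root lies in $H_c^K$ of the set of leaves labelled in $A$, or $\infty$ if there is none. This does not depend on $K$, and it defines a reduction rule.*

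**Proof:** Consider a $K$-bounded ranked graph with nodes $W$ and sinks $\Sigma$. Write $H_c=H_c^K$. We claim that, for $A,B\subseteq\Sigma$,
$$\begin{gathered}H_cA=H_c^{K+1}A\subseteq H_{c+1}A,\qquad H_c\emptyset=\emptyset,\qquad H_0\Sigma=W,\\ H_c(A\cup B)=H_cA\cup H_cB,\end{gathered}\tag{4}$$
$$H_cA=A\cup\bigcup_{i\le c}\Diamond_iH_{c-i}A.\tag{5}$$

Next let $\Sigma\subseteq D\subseteq W$. Let $\tilde H_c$ be $H_c^K$ for the graph with all outgoing edges of nodes in $D$ deleted. That graph is $K$-bounded, and its frame is $B\mapsto(\Diamond_iB)\setminus D$. Define a frame on $D$ by
$$\Diamond_c^DB=D\cap\bigcup_{i\le c}\Diamond_i\tilde H_{c-i}B.$$
Let $H_c^D$ be $H_c^K$ for this frame. We also claim that
$$H_c^DA=D\cap H_cA.\tag{6}$$

Suppose first that the graph is finite. Choose chains as in Lemma 5, for instance by normalizing the weights $\varepsilon^{\delta(v,w)}$. Then (4) states elementary properties of probabilities, and (5) is conditioning on the first step.

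For (6), observe the chain only when it is in $D$. By Lemma 5, $\Diamond^D$ is the frame of the ranked graph whose degrees are the orders of the observed transition probabilities. Cutting paths at their visits to $D$ shows that this graph is $K$-bounded. The observed chain ends at the same sink as the original, so another application of Lemma 5 gives (6).

Now suppose that an instance of (4)–(6) fails at a node of an infinite graph. The sets involved are defined by $\mu$-calculus formulas in $A,B,D$. These use only the relations "edge of degree $i$" for $i\le m$, where $m\ge K$ is finite. The set $\Sigma$ is definable as the set of nodes with no edge of degree 0.

Conjoin the formula expressing the failure with one asserting, at every node reachable through these relations, that:

- a node of $\Sigma$ has no successors;
- the node lies in $\Pi_K\Sigma$;
- the inclusions $A,B\subseteq\Sigma\subseteq D$ are respected.

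By the finite model theorem, the conjunction has a finite model. Its reachable part is a finite $K$-bounded ranked graph in which the instance fails. This is a contradiction, so (4)–(6) hold in general.

We need one further observation. Suppose that a map $\lambda$ between two frames satisfies $\Diamond_i\lambda^{-1}=\lambda^{-1}\Diamond_i$ for all $i$. Then
$$H_c^K\lambda^{-1}=\lambda^{-1}H_c^K.\tag{7}$$
Indeed, $\lambda^{-1}$ preserves complements and arbitrary unions, and hence the transfinite iterations that compute least fixed points. In particular, membership of a tree node in $H_cA$ depends only on its subtree.

By (4), $\rho_L$ is a well-defined disbelief function. Condition R1 is immediate, and R2 follows from (5) by induction on depth.

For R3, take a system with bound $K$. In $L_x$, let $D$ consist of the leaves and the roots of the copies of stages. Let $\lambda:D\to X\cup Z$ give the label of each leaf and the index of each stage. Define a frame on $X\cup Z$ by
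$$\Diamond_cB=\{y\in X:\rho_{S_y}(B)\le c\}.$$
Applying (5) to each stage gives $\Diamond_c^D\lambda^{-1}=\lambda^{-1}\Diamond_c$. By (6) and (7), $\rho_{L_x}(A)\le c$ if and only if $x\in H_c^KA$ in this last frame. That frame depends only on the functions $\rho_{S_y}$. Taking a common $K$ for two systems proves R3. ∎

### The representation theorem

**Theorem 1** *Every Giang–Shenoy preference has exactly one extension to the bounded lotteries that satisfies Axioms 1–4. It is represented by*
$$U(L)=\min_{1\le j\le r}\{\rho_L(o_j)+U(o_j)\},\tag{8}$$
*where $\rho$ is the rule of Lemma 6. This is the only $\mathbf B_0$-valued function that represents the extension and satisfies* (1).

**Proof:** Define a preference by (8). It satisfies Axiom 1. By R2 it extends the given preference and satisfies Axiom 2, and by Lemma 1 the function $U$ satisfies (1).

Assigning $o_1$ to the labels in $A$ and $o_r$ to the others gives a lottery $S$ over $Z$ the utility $(\rho_S(A),\rho_S(Z\setminus A))$. Together with R1, this shows that $S$ and $S'$ are interchangeable exactly when $\rho_S=\rho_{S'}$. Axiom 4 follows.

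By R1 and Lemma 1, a label occurs in $S$ exactly when it has finite degree under $\rho_S$. So in the two systems of Axiom 3, the same indices are reachable from $x$. If $L_x$ and $L'_x$ are bounded, both systems restricted to these indices are bounded. Then R3 gives Axiom 3.

Conversely, take any extension satisfying the axioms. Interchangeable simple lotteries have the same path reduction, as the assignments above show. So for finite $Z$, Axiom 4 associates a unique disbelief function $\rho'_L$ with each bounded lottery $L$ over $Z$. Relabelling preserves interchangeability, so R1 holds for finite label sets.

For arbitrary $Z$, define $\rho'_L(A)$ by merging $A$ into one label and its complement into another. Applying R1 to finite partitions of $Z$ shows that $\rho'_L$ is a disbelief function and that R1 holds in general. Every assignment of prizes induces a finite partition. Hence two lotteries are interchangeable exactly when they have the same $\rho'$.

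Axioms 2 and 3 now give R2 and R3, so $\rho'=\rho$ by Lemma 4. Each bounded $L$ over $\mathcal O$ is therefore indifferent to the simple lottery with disbelief function $\rho_L$. This determines the extension. It also reduces the uniqueness of $U$ to its uniqueness on finite lotteries. ∎

## 5 Unbounded Stopping Degrees

We now show that boundedness cannot be relaxed to any unbounded growth rate. The construction uses Axiom 4 only through the sure-prize condition.

**Theorem 2** *Let $\gamma:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. Suppose that a preference on the lotteries of growth at most $\gamma$ satisfies Axioms 1–3 and the sure-prize condition. Then any two simple lotteries with the same set of possible prizes are indifferent. In particular, the preference extends no Giang–Shenoy preference.*

**Proof:** Let $Y,Y'$ be two such lotteries, and let $k\ge1$ bound their edge degrees. Put $Y_m=Y$ for odd $m$ and $Y_m=Y'$ for even $m$.

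Define finite lotteries over $\{y,\mathrm{next}\}$ by
$$C_0=y,\qquad C_{j+1}=[\mathrm{next}.0,\ C_j.1].$$
For $m\ge1$ choose $n_m\ge m!$ with $\gamma(n_m)\ge(m+2)k$. *Round $m$* plays $C_{mk}$ up to $n_m$ times, moving on each time "next" occurs, and has $Y_m$ substituted for $y$. It is a finite lottery with the same path reduction as
$$[\mathrm{next}.0,\ Y_m.mk].$$

For $m_1<m_2<\cdots$ with gaps at most 2, let $L(m_1,m_2,\dots)$ play these rounds in order. A node in round $m_{i+1}$ has depth at least $n_{m_i}$. Its stopping degree is at most
$$m_{i+1}k\le(m_i+2)k\le\gamma(n_{m_i}).$$
So all these lotteries have growth at most $\gamma$. The same holds if the label $y$ is left in place.

Every prize of $Y_m$ has degree at most $(m+1)k$ in round $m$. Every prize has degree at least $(m+1)k$ in round $m+1$. Since $Y$ and $Y'$ have the same prizes, round $m$ followed by round $m+1$ has the same path reduction as round $m$ alone. By Axiom 2 the two are interchangeable.

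Group the rounds of $L(1,2,3,\dots)$ into stages in two ways: first as $(1,2),(3,4),\dots$, and then as $(1),(2,3),(4,5),\dots$. Axiom 3 gives
$$L(1,3,5,\dots)\sim L(1,2,3,\dots)\sim L(1,2,4,6,\dots).\tag{9}$$

The lottery on the left arises by substituting $Y$ into a lottery whose only label is $y$. By the sure-prize condition, the latter is interchangeable with $[y.0]$. By Axioms 2 and 3, $L(1,3,5,\dots)$ is therefore indifferent to $Y$. The argument also applies after any relabelling of prizes, so the two are interchangeable. Likewise, $L(2,4,6,\dots)$ is interchangeable with $Y'$.

By Axiom 3, the lottery on the right of (9) is thus indifferent to round 1 followed by $Y'$. This finite lottery has the path reduction of $[Y'.0,Y.k]$, which is that of $Y'$. Hence $Y\sim Y'$.

In particular, $[o_1.0,o_r.k]\sim[o_1.k,o_r.0]$ for every $k\ge1$, whereas a Giang–Shenoy preference strictly prefers the first. ∎

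The example does not rely on a real chance of playing forever. Give the edges any probabilities bounded below by some $\eta>0$. Each attempt in round $m$ then ends the game with probability at least $\eta^{mk}$, and $n_m\eta^{mk}\to\infty$. So every lottery in the proof ends with probability one. For the contradiction with the finite theory, two prizes, binary branching and the degrees 0 and 1 suffice.

## 6 Qualitative vs. Quantitative Evaluation

Giang and Shenoy relate their formula to expected utility by reading degrees as orders of magnitude. This reading remains valid for lotteries with finitely many states.

**Corollary 1** *Let $L$ be the tree unfolding of a finite ranked graph with labelled sinks, in which every node can reach a sink. Then $L$ is bounded. For any chains as in Lemma 5, $\rho_L(A)$ is the order of the probability of ending with a label in $A$.*

**Proof:** There are only finitely many stopping degrees. Apply (7) to the map from the tree to the graph, and use Lemma 5. ∎

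The axioms do not mention probability, so on these lotteries the order-of-magnitude semantics is a consequence of them.

**Example:** Owning a House Until It Is Sold.

Fix $k\ge1$. Each year an intact house stays intact (degree 0), is damaged by an earthquake (degree 1), or is sold (degree $k+1$). A damaged house cannot be sold. Each year it stands (degree 0) or collapses (degree $2k$). With sale as $o_1$ and collapse as $o_r$,
$$L=[L.0,\ M.1,\ o_1.(k+1)],\qquad M=[M.0,\ o_r.2k].$$

The cheapest paths to sale and collapse have degrees $k+1$ and $2k+1$. Renormalizing suggests the utility $(0,k)$, a belief in sale to degree $k$. However, sale precedes damage with probability of order $k$, and a damaged house can only collapse. By Corollary 1 the axioms force $U(L)=(k,0)$, a belief in collapse to the same degree. ∎

The agreement with probability does not extend to all bounded lotteries. Consider the waiting time
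$$W_n=[W_{n+1}.0,\ n.1],\qquad n\in\mathbb N,$$
whose outcome is the date on which it stops. Lemma 1 gives $\rho_{W_0}(A)=1$ for every finite nonempty set $A$ of dates. Lemma 2, with $\alpha=\beta=1$, gives $\rho_{W_0}(A)=0$ for every infinite $A$.

Thus every single date is disbelieved, which is why Section 2 does not require a disbelief function to be determined by singletons. Moreover, the set of powers of two has degree 0. Yet if the wait ends with probability $\varepsilon$ at each date, this set has probability $O(\varepsilon\log(1/\varepsilon))$.

## 7 Related Work

The closest results are the representation theorem of Giang and Shenoy [5], its possibilistic counterpart [6], and Weng's algebraic expected utility [11], which covers both through semirings. All three concern lotteries of finite depth. Theorem 1 removes that restriction for Spohn's calculus when stopping degrees are bounded. Theorem 2 shows that, under our axioms, it cannot be removed altogether.

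Bonet and Pearl [2] treat infinite horizons with kappa rankings by embedding the rankings in power series and discounting costs. Their purpose is planning. Our approach uses no discounting and derives the evaluation from axioms on preference.

The fact that orders of transition probabilities determine orders of absorption probabilities in a finite chain belongs to the theory of Freidlin and Wentzell [4]. Promotion is a unit-step form of their cycle reduction, which resembles the reduction step of Edmonds' branching algorithm [3]. Lemma 5 puts this known calculation in a form that is meaningful on infinite trees. The pattern $\Box^*\Diamond^*$ in (3) is familiar from the connection between fairness and probability one in finite systems; see Varacca and Völzer [10].

Extending an evaluation from trees with finite descriptions to all trees is known as the expansion problem. Blumensath [1] studies it, and proves that expansions exist for finitary algebras definable in monadic second-order logic. Lemma 6 follows the same general strategy of definability and transfer, using Kozen's theorem [7]. Here the set of values is infinite, and Theorem 2 shows that existence can fail. Our uniqueness proof assumes no definability of the competing rule.

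The two groupings in (9) use the old device of regrouping an infinite series. For the consequences of infinitary independence axioms with probabilistic lotteries, see Russell and Isaacs [8].

## 8 Summary and Conclusions

Under Axioms 1–4, qualitative linear utility extends uniquely to all finitely branching lotteries with bounded stopping degrees. The extension retains the linear formula. On finite-state lotteries it agrees with order-of-magnitude probability, and it can differ arbitrarily from the renormalized path calculation.

The result is sharp among restrictions on the growth of stopping degrees with depth. We do not claim that the bounded lotteries form a maximal class under inclusion. We also leave open whether the sure-prize condition can replace Axiom 4 in the uniqueness part of Theorem 1.

Giang and Shenoy place their theory between maximin and expected utility. Maximin, which ranks a lottery by the worst prize that occurs in it, satisfies Axioms 1–4 at every growth rate. Once unbounded growth is admitted, Theorem 2 shows that every preference satisfying these axioms judges a simple lottery as maximin does in one respect: only the set of possible prizes matters.
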